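# Jointly Interacting Variables in Transitive Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Call a distribution *connected* if its variables cannot be split into two independent sets. Geiger and Heckerman showed that in a connected distribution that is regular Gaussian or strictly positive binary, every two variables are dependent in some context. We determine how far this extends to larger sets. A set of variables *interacts* if its distribution is connected given some values of some of the other variables. In a connected nonsingular Gaussian distribution, every set of two or more variables interacts. Among connected strictly positive binary distributions on $n$ variables, the least possible number of interacting triples is only $(1+o(1))\,n^2\log_3 n$. For each fixed $k\ge3$, the least possible number of interacting $k$-sets is $\Theta(n^2\log^{k-2}n)$. The examples are built from Ptolemy's identity and from perfect hash codes, and the matching lower bounds rest on transitivity itself.

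## 1 Introduction

A connected belief network suggests that its variables belong together. Geiger and Heckerman (1990) justified this reading for pairs of variables. In a regular Gaussian or strictly positive binary distribution, two nodes of a minimal belief network are connected exactly when the two variables *interact*, that is, when some evidence, possibly empty, makes them dependent. Interaction is therefore transitive in both classes.

Different pairs may require different evidence. Suppose that $a$ interacts with $b$, and $b$ with $c$. Transitivity supplies evidence under which $a$ and $c$ are dependent. Is there one body of evidence under which none of the three is independent of the other two? If so, we say that the triple interacts. The same question can be asked about sets of any size.

On this question the two classes differ sharply. For nonsingular Gaussian distributions the answer is always yes. For strictly positive binary distributions it can be no for almost every triple. Our main result measures the failure. Let $t_k(n)$ be the least number of interacting $k$-sets in a connected strictly positive binary distribution on $n$ variables. The theorem of Geiger and Heckerman says that $t_2(n)=\binom n2$. We prove that

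$$n^2\log_3 n-O(n^2\log\log n)\;\le\;t_3(n)\;\le\;n^2\log_3 n,$$

and that $t_k(n)=\Theta(n^2\log^{k-2}n)$ for every fixed $k\ge3$. Each variable beyond the second thus contributes a factor of order $\log n$ to the guaranteed count, against a factor of order $n$ in the Gaussian case.

The closest earlier result, apart from the pairwise theorem, is the theorem of Tutte (1966) that any element of a connected matroid can be either deleted or contracted without losing connectivity. Marginalizing and conditioning are the probabilistic counterparts of these operations (Matúš, 1997), and our Gaussian statement is a direct analogue of Tutte's. Our binary examples exploit independence that holds only at particular values of the evidence, as studied by Boutilier et al. (1996). We know of no earlier bounds on $t_k(n)$ for $k\ge3$.

## 2 Contexts and Joint Interaction

Let $P$ be a distribution over a finite set $U$ of variables. We consider two classes. In a *strictly positive binary* distribution, each variable takes the values 0 and 1 and every combination of values has positive probability. A *nonsingular Gaussian* distribution is a multivariate normal distribution with positive definite covariance matrix.

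**Definition** Two variables are *coupled* if no partition of $U$ into two independent sets separates them. The distribution is *connected* if every two variables are coupled.

Coupling is an equivalence relation, because a partition that separates $a$ from $c$ also separates $b$ from one of them.

**Definition** A *state* of a variable is one of its values or the symbol $*$, meaning "unobserved". A *context* $y$ assigns states to some variables, and the remaining variables are *free*. The distribution $P_y$ of the free variables is obtained by conditioning on the assigned values and marginalizing over the variables in state $*$. A context is *full* if it leaves nothing free. For a full context $z$ and a set $S$, the context $z-S$ agrees with $z$ outside $S$ and leaves $S$ free.

We write $a\sim_y b$ if $a$ and $b$ are free under $y$ and coupled in $P_y$. A set is *connected under $y$* if $a\sim_y b$ for every two of its members. Independence of two sets survives conditioning on, or marginalizing over, any of their members. Hence

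$$y'\text{ extends }y\ \ \&\ \ a\sim_{y'}b\quad\Rightarrow\quad a\sim_y b. \tag{1}$$

**Definition** A set $S$ of at least two variables *interacts* if it is connected under $z-S$ for some full context $z$. The number of interacting sets of size $k$ is denoted by $\tau_k(P)$.

Equivalently, $S$ interacts if $P(S\mid Z=\boldsymbol Z)$ is connected for some $Z\subseteq U\setminus S$ and some value $\boldsymbol Z$. For pairs this is the relation *interact* of Geiger and Heckerman. We use their result in the following form.

**Theorem 1** (Geiger and Heckerman, 1990, Theorems 5 and 6; 1993, Theorems 12 and 13) *In a strictly positive binary or nonsingular Gaussian distribution, two variables interact iff they are coupled.*

Both classes are closed under passing from $P$ to $P_y$, so Theorem 1 applies in every context. The next two lemmas show how interacting sets grow.

**Lemma 2** *Let $P$ be strictly positive binary, and let the full contexts $z$ and $z'$ differ only at $e\notin S$. If $S$ is connected under $z-S$ and $P_{z-S}\ne P_{z'-S}$, then $S\cup\{e\}$ is connected under $z-(S\cup\{e\})$.*

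**Proof:** By (1), $S$ is connected under $z-(S\cup\{e\})$. The only possible partition into two independent sets is therefore $S,\{e\}$. If these sets were independent, the state of $e$ would not affect the distribution of $S$. $\square$

**Lemma 3** *In a connected strictly positive binary distribution, every interacting set $S\neq U$ is contained in an interacting set with one more element.*

**Proof:** Choose $z$ so that $Q=P_{z-S}$ is connected. Since $S$ is not independent of $U\setminus S$, some full context $w$ has $P_{w-S}\ne Q$. Move from $z$ to $w$ one variable at a time, and apply Lemma 2 at the first step that changes the distribution of $S$. $\square$

## 3 Gaussian and Binary Distributions

For Gaussian distributions, Theorem 1 extends to sets of every size. The argument is a standard proof of Tutte's theorem.

**Theorem 4** *In a connected nonsingular Gaussian distribution, every set of at least two variables interacts.*

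**Proof:** Let $e$ be a variable outside the given set. Gaussian conditional independence does not depend on the values observed. By Theorem 1, every two variables other than $e$ are therefore coupled under the context $e=*$ or under the context $e=0$. If the union of two equivalence relations contains all pairs, then one of them contains all pairs. So one of these two contexts yields a connected distribution on $U\setminus\{e\}$. Repeat until only the given set remains. $\square$

A binary variable has three states that can behave differently, and three proper equivalence relations can cover all pairs. The following construction uses this freedom. In its formula, the symbol $*$ is read as the number $\frac12$.

**Definition** Let $\sigma_1,\dots,\sigma_N\in\{0,1,*\}^m$, where $N\ge2$. The *code distribution* of these words has binary *targets* $u_1,\dots,u_N$ and binary *switches* $e_1,\dots,e_m$, and is given by

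$$P=2^{-N-m}\Big(1+\frac1N\sum_{j=1}^N\big(u_j-\tfrac12\big)\prod_{i=1}^m\big(e_i-\sigma_j(i)\big)\Big). \tag{2}$$

The expression in parentheses is at least $\frac12$, and the $j$th summand sums to zero over $u_j$. So (2) is a strictly positive distribution.

**Lemma 5** *Every code distribution is connected. If three of the words have three different symbols in position $i$, then every interacting set that contains the three corresponding targets also contains $e_i$.*

**Proof:** Formula (2) is affine in each variable. Up to a constant factor, summing over a variable is the same as substituting $\frac12$ for it. Thus $P_y$ is obtained, up to normalization, by substituting the states of $y$ into (2). In particular, if $e_i$ has state $\sigma_j(i)$, then $u_j$ disappears from the formula and is independent of all other free variables. This proves the second assertion, since every state of $e_i$ isolates one of the three targets.

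Now take two targets $u_j,u_l$. Give each $e_i$ a state different from both $\sigma_j(i)$ and $\sigma_l(i)$, and give the other targets the state $*$. The probability table of $u_j,u_l$ is proportional to $1+\alpha(u_j-\frac12)+\beta(u_l-\frac12)$ with $\alpha\beta\neq0$. This table has determinant $-\alpha\beta$, so the two targets are dependent. Changing any one $e_i$ to the state $\sigma_j(i)$ makes them independent. By Lemma 2 and (1), $u_j$, $u_l$ and $e_i$ are coupled in $P$. $\square$

Ternary codes in which every three words have three different symbols somewhere are called perfect 3-hash codes, or trifferent codes (Körner and Marton, 1988). The variant that requires many such positions is studied by Bishnoi et al. (2025). We need only the usual random construction. The proofs of Theorems 6, 7 and 8 are given in the appendix.

**Theorem 6**

*(a) For every $n\ge4$ there is a connected strictly positive binary distribution on $n$ variables with three variables that lie together in no interacting set except $U$.*

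*(b) For all sufficiently large $n$ there is a code distribution on $n$ variables, with $m=\lceil108\ln n\rceil$ switches, in which no interacting set of size at most $12\ln n$ contains three targets. It satisfies $\tau_k\le\binom n2\binom m{k-2}$ for all $3\le k\le12\ln n$.*

Part (a) rules out even a weak extension of Theorem 1, in which three coupled variables would be allowed a bounded number of companions.

## 4 The Least Number of Interacting Sets

For triples, a different construction gives the best leading constant.

Let $T_d$, $d\geq 1$, be the plane tree whose root has four children, whose other internal vertices have three children each, and whose leaves all have depth $d$. It has $2\cdot3^d-1$ vertices, and we attach a binary variable to every vertex. Number the leaves $1,\dots,N$ from left to right. If leaf $i$ has value $x_i$, put $r_i=2i+x_i$. Then $r_1<\dots<r_N$ for all values of the leaves.

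Deleting an internal vertex leaves four *branches*. Their leaves form four arcs in the cyclic order of $1,\dots,N$, and we number the branches $1,2,3,4$ in this cyclic order. Each state of the vertex pairs up its branches:

$$0:\ 12\,|\,34,\qquad\quad 1:\ 14\,|\,23,\qquad\quad *:\ 13\,|\,24 .$$

Let $s$ assign a state to every internal vertex. Start at a leaf and, on entering an internal vertex from one branch, leave it by the paired branch. The walk never turns back, so it ends at another leaf. The walk is reversible, so this defines a perfect matching $M(s)$ of the leaves. Put

$$W(s,x)=\prod_{\{i,j\}\in M(s)}|r_i-r_j|. \tag{3}$$

**Definition** The *Ptolemy distribution* on $T_d$ is the strictly positive binary distribution proportional to $W(s,x)$, where $s$ and $x$ range over assignments of zeros and ones.

The name refers to Ptolemy's identity. For leaves $i,j,k,l$ in cyclic order,

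$$|r_i-r_j|\,|r_k-r_l|+|r_i-r_l|\,|r_j-r_k|=|r_i-r_k|\,|r_j-r_l|. \tag{4}$$

This is the three-term Plücker relation. As a relation among the pairings at a vertex of degree four, it is familiar as the binor identity (Penrose, 1971). Here it says that leaving an internal variable unobserved produces exactly the third pairing. An internal vertex can therefore join any two of its branches, but no state of it joins three.

**Theorem 7** *The Ptolemy distribution is connected, and each of its interacting triples lies on a path of $T_d$. Consequently $t_3(n)\le n^2\log_3n$ for every $n\ge3$.*

The lower bound holds without any structural assumption such as the existence of a tree or a code.

**Theorem 8** *Fix $k\ge3$. As $n\to\infty$, every connected strictly positive binary distribution $P$ on $n$ variables satisfies*

$$\tau_k(P)\ \ge\ \Big(1-O\Big(\frac{\log\log n}{\log n}\Big)\Big)\,\frac{n^2\,(2\log_3n)^{k-2}}{2\lfloor k/2\rfloor\,(k-2)!},$$

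*where the implied constant depends only on $k$.*

The proof shows that a distribution with few interacting sets resembles the tree in two respects. First, it has a small central set of variables whose marginalization breaks the rest into small independent parts. Second, a typical pair is dependent in at most a fraction $n^{-2+o(1)}$ of all contexts. A dependence this rare must be sensitive to about $2\log_3n$ other variables, and these variables interact with the pair. A further argument controls how often the same set is counted.

Theorems 6(b), 7 and 8 together give the main result.

**Theorem 9** *The least number $t_k(n)$ of interacting $k$-sets in a connected strictly positive binary distribution on $n$ variables satisfies*

$$n^2\log_3n-O(n^2\log\log n)\le t_3(n)\le n^2\log_3n,$$

*and $t_k(n)=\Theta(n^2\log^{k-2}n)$ for every fixed $k\ge3$.*

## 5 Consequences for Knowledge Acquisition

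In a similarity network (Heckerman, 1990), each local network contains a hypothesis variable $h$, restricted to two diseases, and the symptoms connected to it. Under the assumptions of Theorem 1, these symptoms can be found by asking the expert, one symptom at a time, whether some circumstance makes it informative about $h$.

One might hope to shorten the interview by discussing several symptoms under a common circumstance. Theorem 6(b) shows that transitivity does not justify this. Take one target as $h$ and regard all other variables as symptoms. Every symptom belongs in the local network. If two unobserved targets were each informative about $h$ under the same evidence, they would form an interacting triple with $h$, and no such triple exists. So each of $n-O(\log n)$ symptoms needs a circumstance of its own.

Similarly, suppose an expert reports that a group of three variables splits into independent parts under every circumstance. In a nonsingular Gaussian domain, Theorem 4 shows that the network is disconnected. In a strictly positive binary domain, the expert can truthfully make this report for all but a fraction $(6+o(1))(\log_3n)/n$ of the triples while the network is connected. By Theorem 9, the constant 6 cannot be lowered.

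## 6 Summary

We have extended interaction from pairs to sets and counted the sets that connectedness forces to interact. For nonsingular Gaussian distributions, it forces all of them. For strictly positive binary distributions, it forces asymptotically $n^2\log_3n$ triples and on the order of $n^2\log^{k-2}n$ sets of each fixed size $k\ge 3$, and examples attain these bounds. We have not determined the leading constant for $k\ge4$, and our lower bound does not cover distributions with zero probabilities.

## Appendix

**Proof of Theorem 6:** For (a), apply Lemma 5 to the three constant words of length $n-3$.

For (b), choose $N=n-m$ words independently and uniformly from $\{0,1,*\}^m$. Three given words have three different symbols in a given position with probability $2/9$. By the Chernoff bound, the probability that they have at most $m/9$ such positions is at most $e^{-m/36}\le n^{-3}$. There are fewer than $n^3$ triples, so for some choice every triple has more than $m/9\ge12\ln n$ such positions.

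By Lemma 5, an interacting set with three targets then has more than $12\ln n$ elements. An interacting $k$-set with $k\le12\ln n$ therefore consists of $k-2$ switches and two further variables, which gives the count. $\square$

**Proof of Theorem 7:** Fix $x$ and the states of all internal vertices other than $e$. The four walks that leave $e$ end at leaves $i,j,k,l$ in branches $1,2,3,4$. The state of $e$ determines how these four leaves are matched and has no other effect on $M(s)$. By (4), the value of $W$ with $e$ in state $*$ is the sum of its values with $e$ in states 0 and 1. By induction on the number of stars, $W(s,x)$ is the sum of $W$ over all ways of replacing the stars of $s$ by zeros and ones. So (3) also gives the correct weights when internal variables are unobserved.

*Connectedness.* Given leaves $i<j$, choose states along the path between them so that $\{i,j\}\in M(s)$. Give the other internal vertices arbitrary states and the other leaves arbitrary values. The probability table of $x_i,x_j$ is proportional to $\delta+x_j-x_i$, where $\delta=2(j-i)$. This table has determinant $\delta^2-(\delta+1)(\delta-1)=1$, so the two leaves are dependent.

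If the state of one internal vertex $e$ on the path is changed, $i$ and $j$ are no longer matched. They then occur in different factors of (3) and are independent. By Lemma 2 and (1), $i$, $j$ and $e$ are coupled. Every internal vertex lies on a path between two leaves, so the distribution is connected.

*Triples.* Three vertices that do not lie on a path lie in three different branches at some internal vertex $e$. Give $e$ any state. The weight (3) is then a product of two factors, one for each of the two pairs of branches, and each factor depends only on the variables in its two branches. So the three variables are not all coupled under this context. By (1), the triple does not interact.

*Counting.* Given $n\ge3$, let $d$ be least with $2\cdot3^d-1\ge n$. Then $2\cdot3^{d-1}\le n$, so $3^{2d-1}\le\frac34n^2$ and $2d-1<2\log_3n$. By Lemma 3, the Ptolemy distribution $P$ on $T_d$ has an interacting set $S$ of size $n$. Choose $z$ so that $Q=P_{z-S}$ is connected. A triple that interacts in $Q$ also interacts in $P$, so it consists of two members of $S$ and an interior vertex of the path between them. Hence

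$$\tau_3(Q)\le\binom n2(2d-1)\le n^2\log_3n.\qquad\square$$

The proof of Theorem 8 needs some notation and five lemmas. From now on $P$ is strictly positive binary.

**Definition** Let $L(a,b)$ be the set of variables $c\notin\{a,b\}$ such that $\{a,b,c\}$ interacts. For a full context $z$, let $G_z$ be the graph on $U$ in which $ab$ is an edge iff $a$ and $b$ are dependent in $P_{z-\{a,b\}}$. A variable is *pivotal* for an edge of $G_z$ if some change of its state alone removes the edge.

Note that $c\in L(a,b)$ iff $b\in L(a,c)$. Applying Theorem 1 to $P_y$ gives, for $a$ and $b$ free under $y$,

$$a\sim_yb\iff ab\in G_z\ \text{ for some full context } z\text{ extending }y. \tag{5}$$

**Lemma 10**

*(a) If every member of $S$ is pivotal for the edge $ab$ of $G_z$, then $X=\{a,b\}\cup S$ is connected under $z-X$.*

*(b) Whether $ab\in G_z$ depends only on the restriction of $z$ to $L(a,b)$.*

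*(c) If $ab$ and $ac$ are distinct edges of $G_z$, then $c\in L(a,b)$.*

**Proof:** If $e$ is pivotal, Lemma 2 shows that $\{a,b,e\}$ is connected under $z-\{a,b,e\}$. Together with (1) this gives (a). It also shows that pivotal variables belong to $L(a,b)$. So changing one variable outside $L(a,b)$ can neither remove nor create the edge, which gives (b). In (c), (1) shows that $a$ is coupled to both $b$ and $c$ under $z-\{a,b,c\}$. $\square$

**Lemma 11** *If $y$ assigns a state to every member of $L(a,b)$, then no triple $\{a,b,c\}$ is connected under $y$.*

**Proof:** Suppose that $\{a,b,c\}$ is connected under $y$. By (5) and Lemma 10(b), $ab\in G_z$ for every full $z$ extending $y$. By (5), $ac\in G_z$ for at least one of them. Lemma 10(c) gives $c\in L(a,b)$, although $c$ is free under $y$. $\square$

The next lemma supplies a counterpart of the vertex at which three branches of a tree meet.

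**Lemma 12** *If $\{a,b,c\}$ is connected under $y$ but does not interact, then some member of $L(a,b)\cap L(a,c)\cap L(b,c)$ is free under $y$.*

**Proof:** Suppose that $y$ assigns a state to every member of the intersection. By (5), there are full extensions $z,z'$ of $y$ with $ac\in G_z$ and $bc\in G_{z'}$. They agree on the intersection. Hence there is a context $w$, assigning states to exactly the members of $L(a,b)$, that agrees with $z$ on $L(a,b)\cap L(a,c)$ and with $z'$ on $L(a,b)\cap L(b,c)$. Since the triple does not interact, $a$, $b$ and $c$ are free under $w$.

Completing $w$ with the states of $z$ gives a full context that agrees with $z$ on $L(a,c)$. By Lemma 10(b) and (5), $a\sim_wc$. Completing it with the states of $z'$ gives $b\sim_wc$. This contradicts Lemma 11. $\square$

**Lemma 13** *Let $p_1,p_2,p_3$ be edges of $G_z$ such that $p_j$ is disjoint from $p_i\cup L(p_i)$ whenever $i\ne j$. Then no variable is pivotal for all three.*

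**Proof:** Write $p_i=\{a_i,b_i\}$, and suppose that $e$ is pivotal for all three edges. Let $y=z-(p_1\cup p_2\cup p_3\cup\{e\})$. By Lemma 10(a) and (1), all seven free variables are coupled under $y$.

Let $y_0,y_1,y_2$ be the three extensions of $y$ obtained by assigning a state to $e$, where $y_0$ agrees with $z$. Each assigns a state to every member of each $L(p_i)$. By Lemma 11, under none of them is a variable outside $p_i$ coupled to both $a_i$ and $b_i$.

Under $y_0$, $a_i$ and $b_i$ are coupled, so variables from different pairs are not. By (5), two variables from different pairs are therefore coupled under $y_1$ or under $y_2$. It follows that a variable of one pair is coupled to one member of any other pair under $y_1$, and to the remaining member under $y_2$.

Choose the names so that $a_1\sim_{y_1}a_2$ and $a_1\sim_{y_1}a_3$. Then $a_1\sim_{y_2}b_2$ and $a_1\sim_{y_2}b_3$, so $b_2\sim_{y_2}b_3$. Also $a_2\sim_{y_1}a_3$, so $a_2\sim_{y_2}b_3$. Thus $b_3$ is coupled to both $a_2$ and $b_2$ under $y_2$, a contradiction. $\square$

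The last lemma is the ternary form of a standard fact about the hypercube, used for example by Simon (1983).

**Lemma 14** *Let $\Omega\subseteq\{0,1,*\}^n$ have size $\mu3^n>0$. For some $z\in\Omega$ there are at least $\log_3(1/\mu)$ coordinates at each of which a single change can take $z$ out of $\Omega$.*

**Proof:** Call a coordinate *safe* at $z\in\Omega$ if no change of that coordinate alone leads out of $\Omega$. We show by induction on $r$ that a nonempty set in which every point has at least $r$ safe coordinates has at least $3^r$ points. The case $r=0$ is clear. For $r>0$, slice the set along a coordinate that is safe at some point. All three slices are nonempty, and within a slice each point has at least $r-1$ safe coordinates among those remaining. This proves the claim.

Now let $r$ be the least number of safe coordinates at a point of $\Omega$. Then $3^r\le\mu3^n$, so $n-r\ge\log_3(1/\mu)$. $\square$

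**Proof of Theorem 8:** We use two elementary facts about graphs. A graph with $m$ edges has at most $m^{3/2}$ triangles. A directed graph with $v$ vertices and out-degrees at most $D$ has an independent set of size at least $v/(2D+1)$, because every subgraph of its underlying graph has a vertex of degree at most $2D$.

All implied constants depend only on $k$. Let $n$ be large. We may assume $\tau_k(P)\le n^2(\ln n)^{k-1}$, since otherwise the bound holds. By Lemma 3, every interacting triple lies in an interacting $k$-set, so $\tau_3(P)\le\binom k3\tau_k(P)$. Put

$$\ell=\lceil(\ln n)^{k+2}\rceil .$$

Call a pair $\{a,b\}$ *light* if $|L(a,b)|\le\ell$, and *heavy* otherwise. The sizes $|L(a,b)|$ sum to $3\tau_3(P)$, so there are $O(n^2/\ln^3n)$ heavy pairs.

*Step 1: Marginalizing a small set uncouples almost all pairs.*

For each variable $e$, let $\Gamma_e$ be the graph of the light pairs $\{a,b\}$ with $e\in L(a,b)$, and let $m_e$ be its number of edges. Then $\sum_em_e\le\ell n^2$. Hence

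$$H=\{e:\ m_e>n^2/\ell^4\}$$

has at most $\ell^5$ members. Let $y_H$ be the context that assigns $*$ to the members of $H$ and leaves the other variables free.

By Lemma 12, a triple that is connected under $y_H$ interacts, or contains a heavy pair, or is a triangle of $\Gamma_e$ for some $e\notin H$. The number of such triples is at most

$$\tau_3(P)+O\Big(\frac{n^3}{\ln^3n}\Big)+\sum_{e\notin H}m_e^{3/2}=O\Big(\frac{n^3}{\ln^3n}\Big),$$

because the last sum is at most $(n/\ell^2)\cdot\ell n^2=n^3/\ell$. So every equivalence class of $\sim_{y_H}$ has $O(n/\ln n)$ members, and $O(n^2/\ln n)$ pairs are coupled under $y_H$.

Call a pair *good* if it is light, is disjoint from $H$, and is not coupled under $y_H$. All but $O(n^2/\ln n)$ pairs are good.

*Step 2: Every graph $G_z$ has $O(\ell^7)$ good edges.*

Consider the light edges removed from some $G_z$ by one change of one variable. By Lemma 10(c), each variable lies in at most $\ell+1$ of them. Draw an arc from one such edge $p$ to another $p'$ if $p'$ meets $p\cup L(p)$. The out-degrees are at most $(\ell+2)(\ell+1)$, and by Lemma 13 there is no independent set of size three. So one change removes $O(\ell^2)$ light edges.

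Starting from any $z$, change the members of $H$ to the state $*$ one at a time. The final context extends $y_H$, so by (5) its graph has no good edge. Hence $G_z$ had $O(|H|\ell^2)=O(\ell^7)$ good edges.

*Step 3: A similar bound holds when each pair may adjust some of the states.*

This step will prevent overcounting. For an ordered good pair $p=(a,b)$, put

$$A(p)=\{f\in L(a,b):\ \{a,f\}\text{ is light}\}.$$

Let $\Omega(p)$ be the set of full contexts that agree outside $A(p)$ with some $z'$ for which $ab\in G_{z'}$. Since $P$ is connected, $\Omega(p)$ is nonempty by (5). We claim that for every full context $z$,

$$F=\{p:\ z\in\Omega(p)\}\quad\text{has }O(\ell^{12})\text{ members.} \tag{6}$$

Fix $z$. For $p=(a,b)\in F$, choose $z^p$ with $ab\in G_{z^p}$ that differs from $z$ on a set $C(p)\subseteq A(p)$ of least possible size. Put $K(p)=\{a,b\}\cup C(p)$. By minimality, every member of $C(p)$ is pivotal for $ab$ in $G_{z^p}$. Since $z^p$ and $z$ agree outside $K(p)$, Lemma 10(a) shows that $K(p)$ is connected under $z-K(p)$. Put

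$$B(p)=\bigcup_{f\in K(p)\setminus\{a\}}L(a,f).$$

Every pair $\{a,f\}$ in this union is light, so $|B(p)|\le\beta$, where $\beta=\ell(\ell+1)$.

Let $p=(a,b)$ and $p'=(a',b')$ be distinct members of $F$ such that $K(p)$ meets $K(p')$. By (1), $K=K(p)\cup K(p')$ is connected under $z-K$. We draw two conclusions.

(i) *If $a=a'$, then $b'\in B(p)$ or $b\in B(p')$.* If $\{a,b,b'\}$ interacts, then $b'\in L(a,b)\subseteq B(p)$. Otherwise Lemma 12 gives $f\in K\cap L(a,b)\cap L(a,b')$. If $f\in K(p)$, then $b'\in L(a,f)\subseteq B(p)$. If $f\in K(p')$, then $b\in L(a,f)\subseteq B(p')$.

(ii) *If $a\ne a'$ and $K(p)\cap K(p')$ contains a variable $e\notin\{a,a'\}$, then $a'\in B(p)$ or $a\in B(p')$.* If $\{a,a',e\}$ interacts, then $a'\in L(a,e)\subseteq B(p)$. Otherwise Lemma 12 gives $f\in K\cap L(a,a')$. If $f\in K(p)$, then $a'\in L(a,f)\subseteq B(p)$. If $f\in K(p')$, then $a\in L(a',f)\subseteq B(p')$.

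By (i), the members of $F$ with a given first entry form a directed graph with out-degrees at most $\beta$ in which every two vertices are adjacent. There are therefore at most $2\beta+1$ of them.

Now fix a variable $e$, and consider the members $p$ of $F$ with $e\in K(p)$ whose first entry is not $e$. Choose one for each first entry that occurs. By (ii) and the same argument, at most $2\beta+1$ first entries occur. Altogether, $e$ lies in $K(p)$ for at most $(2\beta+1)(2\beta+2)=O(\ell^4)$ members $p$ of $F$.

Finally, draw an arc from $p=(a,b)$ to another member $p'$ of $F$ if $K(p')$ meets $\{a,b\}\cup L(a,b)$. The out-degrees are $O(\ell^5)$, so there is an independent set $I\subseteq F$ with $|F|=O(\ell^5|I|)$. The sets $K(p)$, $p\in I$, are pairwise disjoint. Let $w$ agree with $z^p$ on $C(p)$ for each $p\in I$, and with $z$ elsewhere. For each $p=(a,b)\in I$, independence ensures that $w$ agrees with $z^p$ on all of $L(a,b)$. By Lemma 10(b), $ab\in G_w$. Step 2 now gives $|I|=O(\ell^7)$, which proves (6).

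*Step 4: Counting.*

Let $\mu(p)=|\Omega(p)|/3^n$. Averaging (6) over $z$ gives $\sum_p\mu(p)=O(\ell^{12})$. By Markov's inequality and Step 1, all but $O(n^2/\ln n)$ ordered pairs are good and satisfy

$$\mu(p)=O(\ell^{12}\ln n/n^2).$$

There is thus an integer $\lambda=2\log_3n-O(\log\log n)$ such that $\log_3(1/\mu(p))\ge\lambda$ for all of these pairs.

Fix one of them, $p=(a,b)$. Lemma 14 gives $z\in\Omega(p)$ and a set $S(p)$ of $\lambda$ variables, at each of which a single change takes $z$ out of $\Omega(p)$. Membership in $\Omega(p)$ does not depend on the states in $A(p)$, so $S(p)$ is disjoint from $A(p)$.

Choose $z'$ that agrees with $z$ outside $A(p)$ and has $ab\in G_{z'}$. For $f\in S(p)$, apply to $z'$ the change at $f$ that takes $z$ out of $\Omega(p)$. This removes the edge $ab$, since otherwise the changed $z$ would still belong to $\Omega(p)$. So every member of $S(p)$ is pivotal for $ab$ in $G_{z'}$. In particular $S(p)\subseteq L(a,b)\setminus A(p)$, and $\{a,f\}$ is heavy for every $f\in S(p)$.

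By Lemma 10(a), $X=\{a,b\}\cup S$ interacts for each of the $\binom\lambda{k-2}$ subsets $S\subseteq S(p)$ of size $k-2$. In the graph of light pairs within $X$, the vertex $a$ has degree one and $b$ is its neighbor. A graph on $k$ vertices has at most $2\lfloor k/2\rfloor$ vertices of degree one, because the number of vertices of odd degree is even. So each $X$ arises from at most $2\lfloor k/2\rfloor$ ordered pairs. Therefore

$$\tau_k(P)\ \ge\ \frac{n^2-O(n^2/\ln n)}{2\lfloor k/2\rfloor}\binom{\lambda}{k-2},$$

and substituting the value of $\lambda$ completes the proof. $\square$
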